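\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\indicator{\mathbf{1}}
\def\mc{\mathcal}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Nonstationary Multiplayer Bandits without Communication:\\ A Parameter-Free Policy with No Collisions\\ and Near-Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonstationary stochastic Multi-Armed Bandit (MAB) problem in which $m$ players share $K$ arms for $T$ time slots. The players have a common random seed but cannot communicate, and players who select the same arm collide and earn nothing. We design a policy under which, in every environment, no collision ever occurs with probability at least $1-T^{-2}$. For rewards with bounded second moment, its regret against the best $m$ arms at each time is
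\[
\tilde{\mc O}\Big(m^{5/2}\min\Big\{\sqrt{KN_TT},\ \sqrt{KT}+(KV_T)^{1/3}T^{2/3}\Big\}\Big),
\]
where $V_T$ is the total variation of the mean rewards and $N_T$ is the number of stationary segments. The policy knows neither quantity. For a fixed number of players, this matches, up to logarithmic factors, the minimax regret of a centralized controller that knows them. The same conclusion holds for heavy-tailed rewards with a bounded moment of any order $p\in(1,2]$. The main tool is a way to let the players detect changes and restart on private data while their decisions remain compatible at every time.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{eams} of autonomous agents often share resources whose quality is unknown and changes with time, as radios share channels and robots share foraging sites. Each agent has to explore, has to discard information that has become stale, and has to stay out of the way of the others. Without communication, the last two requirements conflict. The decision to forget is triggered by noisy private observations, and an agent that forgets alone no longer knows where the others are.

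For a single agent, the nonstationary stochastic MAB problem is well understood. Garivier and Moulines~\cite{GM} analyzed sliding windows and discounting in piecewise stationary environments. Besbes, Gur and Zeevi~\cite{BGZ} introduced the variation budget $V_T$ and proved an $\Omega((KV_T)^{1/3}T^{2/3})$ lower bound. Wei and Srivastava~\cite{WS} matched it up to a constant with upper-confidence-bound policies, including for rewards with only a bounded second moment. Their policies are tuned with $V_T$, and they name parameter-free policies and distributed decision-makers as directions for further work. For one agent with bounded rewards, tuning can be avoided by randomly scheduled checks and restarts~\cite{AGO,CLLW,WL,SK,AGL}, and adaptation is now known to be possible even against an oblivious adversary~\cite{Zhang}.

In the multiplayer MAB problem~\cite{AMTS,survey}, agents that select the same arm collide. Many efficient policies collide on purpose in order to transmit messages. This is the approach behind the results for adversarial rewards with collision information~\cite{ALK,BLPS}. It is also behind the recent $\sqrt T$ bound of Gan~\cite{Gan}, which needs neither collision information nor shared randomness. These bounds compare with a fixed set of arms and assume bounded rewards. Sliding-window policies for several players in abruptly changing environments are given in~\cite{WS18}, and are tuned with the rate of change.

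Deliberate collisions are not an option when a collision is damaging or when its effect on the observations is unknown. Bubeck and Budzinski~\cite{BB} discovered that two players on three stationary arms can do without them if they share a random seed. Bubeck, Budzinski and Sellke~\cite{BBS} extended this to all $m$ and $K$, with regret $\mc O(mK^{11/2}\sqrt{T\log T})$ and, with high probability, no collision at all. Adaptation is delicate in this model: Liu and Sellke~\cite{LS} proved that no policy adapts optimally to all reward gaps, although a single agent can. To our knowledge, no policy in this model was known to attain the optimal rate under a variation budget, even a known one.

In this paper, we show that unknown nonstationarity and heavy tails can be handled together with neither communication nor collisions. The main contributions are the following.
\begin{itemize}
\item We design the Quorum Tracking policy, which uses no information about the changes. With high probability it has no collision, however fast the environment varies (Theorem~\ref{thm:collision}).
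\item We show that, for fixed $m$, its regret is minimax optimal up to logarithmic factors in $K$, $T$ and the amount of change. This holds simultaneously for all variation budgets and all numbers of segments, and for rewards with a bounded moment of order $p\in(1,2]$ (Theorem~\ref{thm:regret}).
\item In the special case of stationary bounded rewards, the bound is $\tilde{\mc O}(m^{5/2}\sqrt{KT})$. This improves the factor $mK^{11/2}$ of~\cite{BBS} at the price of additional logarithms.
\end{itemize}

Several ingredients are borrowed. Keeping the players at adjacent nodes of a tree with random, depth-dependent thresholds is the idea of~\cite{BB,BBS}. Our tree combines a randomly shifted dyadic grid~\cite{Arora} with random priorities~\cite{Broder}. Random inspections at all time scales come from~\cite{AGO,CLLW,WL}, dyadic time intervals are standard in adaptive online learning~\cite{DGS}, and truncated estimates come from~\cite{BCL,WS}. Varying a threshold so that independent runs usually agree is a basic device of replicable learning~\cite{ILPS}. The new step is to make data-dependent restarts compatible across players. Each player runs a family of change detectors with graded sensitivities, and we show that at each time almost all of them agree with their counterparts at any other player, no matter how many restarts have occurred. A quorum rule turns this into the absence of collisions.

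Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:policy} describes the policy. We prove that it avoids collisions in Section~\ref{sec:collision}, bound its regret in Section~\ref{sec:regret}, and conclude in Section~\ref{sec:conclusion}.

\section{Problem Formulation}\label{sec:problem}

There are $m$ players, indexed by $j\in\{1,\dots,m\}$, a set of arms $\mc K=\{1,\dots,K\}$ and a horizon $T$, with $1\le m<K\le T$. The reward vectors $X_t=(X_t^k)_{k\in\mc K}$ are independent across time. Their distributions are fixed in advance and form the \emph{environment}. Let $\mu_t=\expt[X_t]$.

\begin{assumption}[Heavy-tailed reward]\label{ass}
For a known $p\in(1,2]$, we have $\expt|X_t^k|^p\le1$ for all $k$ and $t$.
\end{assumption}

In particular $\mu_t\in[-1,1]^K$. After rescaling, the case $p=2$ covers bounded rewards and sub-Gaussian rewards with bounded means. We write $\alpha:=1-1/p\in(0,1/2]$. Nonstationarity is measured by the total variation and by the number of stationary segments,
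\[
V_T:=\sum_{t=1}^{T-1}\|\mu_{t+1}-\mu_t\|_\infty,\qquad
N_T:=1+\sum_{t=1}^{T-1}\indicator\{\mu_{t+1}\neq\mu_t\}.
\]

At time $t$, player $j$ selects an arm $\varphi_t^j$. If no other player selects this arm, the player receives and observes its reward. Otherwise there is a \emph{collision}: the player receives nothing, and we make no assumption on what it observes. The choice $\varphi_t^j$ may depend only on $(j,m,K,T,p)$, on the past observations of player $j$, and on a random seed that is common to the players and independent of the rewards. As in~\cite{BBS}, players who never collide cannot pass any information to each other.

Let $x^{(i)}$ be the $i$-th largest coordinate of a vector $x$. The \emph{regret} is
\[
R_T:=\expt\Bigg[\sum_{t=1}^T\bigg(\sum_{i=1}^m\mu_t^{(i)}-\sum_{j=1}^m\mu_t^{\varphi_t^j}\,\indicator\{j\text{ does not collide at }t\}\bigg)\Bigg],
\]
where the expectation is over the rewards and the seed. We seek one policy that avoids collisions and has near-minimax regret for every value of $V_T$ and $N_T$. Throughout, $C$ and $C'$ denote positive absolute constants whose values may change from line to line.

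\section{Preliminaries}\label{sec:prelim}

In this section, we record the benchmark rates, explain the difficulty caused by the lack of communication, and recall a concentration inequality.

\subsection{Lower Bound for the Minimax Regret}

The next lemma combines the standard constructions of~\cite{BGZ,BCL}.

\begin{lemma}[Minimax lower bound]\label{lem:lower}
Consider any policy, possibly centralized. For every integer $1\le N\le T/K$, there is an environment with $N_T\le N$ and $R_T\ge \frac{C}{m}(KN)^\alpha T^{1-\alpha}$. For every $0<V\le T/K$, there is an environment with $V_T\le V$ and
\[
R_T\ge\frac Cm\Big(K^\alpha T^{1-\alpha}+(KV)^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}\Big).
\]
\end{lemma}

\begin{proof}
Fix an integer $n\in[K,T]$ and let $K'=K-m+1$, so that $K'\ge\max(2,K/m)$. Put $\gamma=K'/(8mn)$. Let $m-1$ arms always pay $1$. The other $K'$ arms independently pay $(2\gamma)^{-1/p}/2$ with probability $\gamma$ and $0$ otherwise, except that the probability is $2\gamma$ for one uniformly chosen special arm. Every slot in which the optimal set is not played costs at least $\Delta=(2\gamma)^\alpha/4$, and $(K/n)^\alpha/(8m)\le\Delta\le(K/n)^\alpha$.

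Let $P_k$ be the law of $n$ slots with special arm $k$, and $P_0$ the law with no special arm. At most $mn$ rewards are observed, so $\sum_k\mathrm{KL}(P_0\|P_k)\le mn\gamma$. The $K'$ optimal sets are distinct. By the inequalities of Pinsker and Jensen, the optimal set is played on average at most $n/K'+n\sqrt{mn\gamma/(2K')}\le3n/4$ times.

Concatenate $\lfloor T/n\rfloor$ such segments with independent special arms, and extend the last one to time $T$. The average regret is at least $T\Delta/8$, and the variation is at most $\Delta(\lfloor T/n\rfloor-1)$. The claims follow with $n=\lceil T/N\rceil$ and $n=\min\{T,\lceil(K^\alpha T/V)^{1/(1+\alpha)}\rceil\}$, respectively.
\end{proof}

\subsection{Coordination without Communication}

Consider two players and three arms, and let the optimal pair run through $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and back to $\{1,2\}$. If only the player on the outgoing arm moves at each step, the players end up exchanged. Hence a map from mean rewards to optimal assignments must have a boundary across which both players move, and players whose estimates fall on opposite sides of it collide. In~\cite{BB,BBS}, this boundary is placed at random and padded with suboptimal assignments. The padding is thin because the players average over the same period and so have close estimates.

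Change detection breaks this argument. When a change is of borderline size, one player may restart while another does not. They then average over different periods and perform different tests, so the disagreement can propagate. Restarts can be polynomially many, and we cannot hope that the players agree on all of them. Our policy is built so that its state at any one time depends on only $\mc O(\log T)$ restart decisions.

\subsection{A Concentration Inequality}

\begin{fact}[Bernstein's inequality]\label{fact}
If $Y_1,\dots,Y_n$ are independent, $|Y_t-\expt Y_t|\le b$ and $\operatorname{Var}(Y_t)\le s^2$, then for every $\eta>0$,
\[
\prob\bigg(\Big|\frac1n\sum_{t=1}^n(Y_t-\expt Y_t)\Big|\ge\eta\bigg)\le2\exp\bigg(-\frac{n\eta^2}{2s^2+2b\eta/3}\bigg).
\]
\end{fact}

\section{The Quorum Tracking Policy}\label{sec:policy}

The seed defines a search tree whose nodes carry assignments of arms. Each player runs $G$ \emph{trackers}, each of which votes for a node. The votes determine the player's position in the tree, and the position determines which arms the player may select.

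We use the parameters
\[
D=\lceil\log_2T\rceil,\quad G=60D^3,\quad n_0=\big\lceil20mK(8G)^{1/\alpha}\ln T\big\rceil,\quad n_\ell=2^\ell n_0,\quad\epsilon_\ell=2^{-\alpha\ell}.
\]
If $T\le n_0$, player $j$ always selects arm $j$. Assume from now on that $T>n_0$, and let $\bar L$ be the smallest integer with $n_{\bar L}\ge T$. Then $\bar L\le D$ and $n_{\bar L}<2T$. In the analysis, we let the policy run until time $n_{\bar L}$ and repeat the distribution of $X_T$ after time $T$.

A \emph{block of level} $\ell\in\{0,\dots,\bar L\}$ is an interval $\{(i-1)n_\ell+1,\dots,in_\ell\}$ contained in the \emph{top block} $\{1,\dots,n_{\bar L}\}$. Two blocks are nested or disjoint. For a block $I$ of level $\ell$, we write $\epsilon_I=\epsilon_\ell$ and $\mu_I=|I|^{-1}\sum_{t\in I}\mu_t$.

The seed consists of the following independent variables:
\begin{itemize}
\item a uniformly random order of the arms, and a shift $\xi$ uniform on $(-3,-1]$;
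\item for every pair of blocks $I\subsetneq B$, a coin that shows heads with probability $\epsilon_B/\epsilon_I$, called a \emph{coin of $B$};
\item for every $t$, a pair $(\pi_t,\kappa_t)$ uniform on $\{1,\dots,m\}\times\mc K$.
\end{itemize}
For $Z\subseteq\mc K$, let $F(Z)$ be the set of the first $\min(m,|Z|)$ arms of $Z$ in the random order. We will often use that
\begin{equation}\label{eq:sandwich}
F(Z)\subseteq Z'\subseteq Z\quad\Longrightarrow\quad F(Z')=F(Z).
\end{equation}

\subsection{The Search Tree}

The tree describes a binary search for the $m$-th largest mean. It has depth $D$, and we write $v\preceq v'$ if $v$ equals $v'$ or is an ancestor of $v'$. A node $v$ carries an interval $[a(v),b(v))$ with midpoint $c(v)$ and width $w(v)$, a set $\mc S(v)$ of $m$ \emph{selected} arms, and a subset $\mc H(v)\subsetneq\mc S(v)$ of \emph{settled} arms.

At the root, the interval is $[\xi,\xi+4)$, $\mc S=F(\mc K)$ and $\mc H=\emptyset$. A node $v$ of depth less than $D$ has one child $v'$ for each $\Lambda\subseteq\mc K$ with $|\Lambda|\le m$.
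\begin{itemize}
\item If $|\Lambda|=m$, the interval of $v'$ is $[c(v),b(v))$ and $\mc H(v')=\mc H(v)$. The set $\mc S(v')$ is $\mc H(v)$ completed to size $m$ by the first arms of $\Lambda\setminus\mc H(v)$.
\item If $|\Lambda|<m$, the interval of $v'$ is $[a(v),c(v))$ and $\mc H(v')=\Lambda$. The set $\mc S(v')$ is $\Lambda$ completed to size $m$ by the first arms of $\mc S(v)\setminus\Lambda$.
\end{itemize}

The \emph{path of} $x\in[-1,1]^K$ starts at the root and moves from each node $v$ to the child indexed by $F(\{k:x^k\ge c(v)\})$. By induction on the depth, every node $v$ of this path satisfies
\begin{equation}\label{eq:path}
a(v)\le x^{(m)}<b(v),\qquad \mc H(v)=\{k:x^k\ge b(v)\},\qquad \mc S(v)\subseteq\{k:x^k\ge a(v)\}.
\end{equation}
In particular, $\mc H$ is nondecreasing along the path of any vector.

Each node also carries an \emph{assignment} $A_v$, a bijection from the \emph{roles} $\{1,\dots,m\}$ to $\mc S(v)$. At the root, arms are assigned in increasing order of index. From $v$ to a child $v'$, the arms in $\mc S(v)\cap\mc S(v')$ keep their roles, and the new arms fill the vacated roles in increasing order.

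\subsection{Arm Selection and Mean Estimates}

Insert two additional points on every edge, and call the vertices of the resulting tree of depth $3D$ \emph{positions}. The order $\preceq$ extends to positions. For an inserted point $y$, let $y^\uparrow$ and $y^\downarrow$ be the upper and lower ends of its edge. For a node $y$, let $y^\uparrow=y^\downarrow=y$. The \emph{default assignment} at $y$ is that of the nearest node.

At position $y$, every arm $k$ has an \emph{owner} role. If $k\in\mc S(y^\uparrow)\cup\mc S(y^\downarrow)$, the owner is the role that holds $k$ in $A_{y^\uparrow}$ or $A_{y^\downarrow}$. This role is unique because common arms keep their roles. All other arms are owned by the smallest role $q$ with $A_{y^\uparrow}(q)\notin\mc H(y^\uparrow)$.

At time $t$, player $j$ has a position $y_t^j$ and a set of \emph{requested} arms, both determined below from its past observations. It takes the role $j+\pi_t$ modulo $m$ and is \emph{offered} the arm $j+\kappa_t$ modulo $K$. Different players thus have different roles and different offers. Let $O_t^{j,k}=1$ if player $j$ is offered $k$ and its role owns $k$ at $y_t^j$, and let $O_t^{j,k}=0$ otherwise. If $O_t^{j,k}=1$ and $k$ is requested, the player selects $k$. Otherwise it selects the default arm of its role.

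For a block $I$ of level $\ell$, define the saturated estimate
\[
\hat\mu_I^{j,k}:=\frac{mK}{n_\ell}\sum_{t\in I}O_t^{j,k}\sat(X_t^k,M_\ell),\qquad M_\ell:=\Big(\frac{8G}{\epsilon_\ell}\Big)^{\frac1{p-1}},
\]
where $\sat(x,M)=\sign(x)\min(|x|,M)$. This random variable is defined for all $j$, $k$ and $I$. In the absence of collisions, player $j$ can compute it whenever it has requested $k$ throughout $I$. We omit the index $j$ when the player is fixed.

\subsection{The Trackers}

Tracker $g\in\{1,\dots,G\}$ uses the margins and alarm thresholds
\[
r_i=(4+g/G)\,\epsilon_i,\qquad\theta_i=(2-g/G)\,\epsilon_i.
\]
A larger $g$ is more cautious: it commits later and raises alarms sooner. The tracker works in \emph{epochs}, each of which is a block. Consider an epoch $B$ of level $L$. For $i\le L$, let $B_i$ be the block of level $i$ with the same first slot as $B$.

\emph{Descent.} Let $v_0$ be the root and $\mc A_0=\mc K$. Stage $i\in\{0,\dots,L-1\}$ takes place at the end of $B_i$ and starts from $v=v_i$. If $v$ is not a leaf, the tracker forms $Z=\{k\in\mc A_i:\hat\mu_{B_i}^k\ge c(v)-r_i\}$ and tests whether
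\begin{equation}\label{eq:test}
\hat\mu^k_{B_i}\ge c(v)+r_i\quad\text{for all }k\in F(Z).
\end{equation}
If so, it moves to the child indexed by $F(Z)$ and repeats. The node where it stops is $v_{i+1}$, and the new set of active arms is
\[
\mc A_{i+1}=\{k\in\mc A_i:\hat\mu_{B_i}^k\ge a(v_{i+1})-r_i\}.
\]

\emph{Inspection.} A block $I\subsetneq B$ of level $\ell$ is \emph{inspected} if $I=B_\ell$ or if the coin of the pair $(I,B)$ shows heads. At its last slot, an inspected block raises an \emph{alarm} if
\begin{equation}\label{eq:alarm}
|\hat\mu_I^k-\hat\mu^k_{B_i}|>\theta_i\quad\text{for some }k\in\mc A_\ell\text{ and some }i\le\ell.
\end{equation}
Let $\sigma(B)$ be the time of the first alarm, or $\infty$ if there is none. The epoch is \emph{live} at $t\in B$ if $t\le\sigma(B)$.

\emph{Vote and request.} For $t\in B$, let $s(t)=\min\{i:t\in B_i\}$, which is the number of completed stages. Let $\ell(t)$ be the smallest level of an inspected block containing $t$, or $L$ if there is none. Then $\ell(t)\le s(t)$. The tracker votes for $v_{s(t)}$ and requests the arms of $\mc A_{\ell(t)}$. Since the active sets are nested, all estimates needed in~\eqref{eq:test} and~\eqref{eq:alarm} are available.

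\emph{Restart.} The first epoch is the top block. An epoch stops after its first alarm or after its last slot. The next epoch is the longest block that begins at the following slot.

\subsection{The Quorum Rule}

A position $y$ of depth $d\in\{0,\dots,3D\}$ has a \emph{quorum} for a player if at least
\begin{equation}\label{eq:quorum}
G/2+10D^2d
\end{equation}
of the player's trackers vote for a node $v\succeq y$. The number~\eqref{eq:quorum} is at most $G$, increases with $d$, and exceeds $G/2$ for $d\ge1$. So the positions with a quorum form a path from the root. The deepest of them is the player's position.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1:} \emph{Quorum Tracking} (player $j$)\\
\textbf{Input:} $m$, $K$, $T$, $p$ and the common seed.\\
Start trackers $1,\dots,G$ on the top block. For $t=1,\dots,T$:
\begin{enumerate}
\item Collect the votes and let $y_t^j$ be the deepest position with a quorum.
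\item If the offered arm is owned by the current role at $y_t^j$ and is requested by some tracker, select it. Otherwise select the default arm of the role.
\item Update the estimates. Each tracker performs the stage, the inspections and the restart that are due.
\end{enumerate}}}

\section{Absence of Collisions}\label{sec:collision}

We analyze the process in which every player observes the reward of its arm even when it collides. This process coincides with the real one until the first collision, so it suffices to study it on an event on which it has no collision.

For every block $B$, player $j$ and tracker $g$, the rules above define nodes $v_i$, sets $\mc A_i$ and an alarm time $\sigma(B)$ as functions of the estimates of player $j$, the order, the shift and the coins of $B$. We call this the \emph{run} $(B,j,g)$. We use it whether or not $B$ becomes an epoch, and we let its descent continue after an alarm. Note that $v_i$ and $\mc A_i$ are functions of the estimates, the order and the shift alone.

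\subsection{Accuracy of the Estimates}

Let $\mc G_j$ be the event that $|\hat\mu_I^{j,k}-\mu_I^k|\le\epsilon_I/(4G)$ for all arms $k$ and blocks $I$, and let $\mc G=\bigcap_j\mc G_j$.

\begin{lemma}\label{lem:accuracy}
For each $j$, the family $(\hat\mu_I^{j,k})_{I,k}$ is independent of the order, the shift and the coins. Moreover, $\prob(\mc G)\ge1-T^{-2}$.
\end{lemma}

\begin{proof}
Condition on the order, the shift, the coins and $(\pi_s,\kappa_s,X_s)_{s<t}$. This fixes $y_t^j$. The offer and the role are independent and uniform. So the vector $O_t^j=(O_t^{j,k})_k$ equals each unit vector with probability $1/(mK)$, is zero otherwise, and is independent of $X_t$. This law does not depend on the conditioning. Hence the pairs $(O_t^j,X_t)$ are independent across $t$ and jointly independent of the order, the shift and the coins.

Fix $j$, $k$ and a block $I$ of level $\ell$. Let $\eta=\epsilon_\ell/(8G)$ and $M=M_\ell$, so that $M^{1-p}=\eta$. The variables $Y_t=mKO_t^{j,k}\sat(X_t^k,M)$ satisfy
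\[
|\expt Y_t-\mu_t^k|\le M^{1-p}=\eta,\qquad|Y_t|\le mKM,\qquad\expt Y_t^2\le mKM^{2-p}=mKM\eta.
\]
Also $n_\ell\eta/M=n_\ell\eta^{1/\alpha}\ge20mK\ln T$. By Fact~\ref{fact}, the error exceeds $2\eta$ with probability at most $2\exp(-3n_\ell\eta/(10mKM))\le2T^{-6}$. There are at most $4mKT/n_0\le T$ triples $(j,k,I)$, and a union bound completes the proof.
\end{proof}

\subsection{Properties of a Single Run}

For $x\in[-1,1]^K$ and $\delta>0$, call a node $v$ on the path of $x$ \emph{$\delta$-undecided} if it is a leaf or if some arm $k\in F(\{k':x^{k'}\ge c(v)-\delta\})$ has $x^k<c(v)+\delta$. Let $W(x,\delta)$ be the largest width of such a node. We say that $x$ \emph{fits stage $i$} of a run if $|x^k-\hat\mu^k_{B_i}|\le4\epsilon_i$ for all $k\in\mc A_i$.

\begin{lemma}\label{lem:descent}
If $x\in[-1,1]^K$ fits stages $0,\dots,i-1$ of a run, then
\begin{enumerate}
\item[(a)] $v_i$ lies on the path of $x$;
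\item[(b)] $\mc A_i$ contains every arm with $x^k\ge a(v_i)$;
\item[(c)] every $k\in\mc A_i$ satisfies $x^k\ge a(v_i)-13\epsilon_i$;
\item[(d)] $w(v_i)\le W(x,13\epsilon_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold for $i=0$, since $x^k\ge\xi$ and the root is $13$-undecided. Suppose that they hold for $i$ and that $x$ also fits stage $i$. We use $4\epsilon_i\le r_i\le5\epsilon_i$ and $9\epsilon_i\le13\epsilon_{i+1}$.

Suppose stage $i$ passes the test at a node $v\succeq v_i$ on the path of $x$. Since $c(v)\ge a(v_i)$, (b) and the fit give $F(Z)\subseteq\{k:x^k\ge c(v)\}\subseteq Z$. By~\eqref{eq:sandwich}, the descent follows the path of $x$. This proves (a). Parts (b) and (c) follow from the definition of $\mc A_{i+1}$ and the fit.

For (d), let $c=c(v_{i+1})$ and $\delta=13\epsilon_{i+1}$, and suppose that $v_{i+1}$ is not $\delta$-undecided. Let $Y=\{k:x^k\ge c-\delta\}$. Every $k\in F(Y)$ has $x^k\ge c+\delta$, so it belongs to $\mc A_i$ and has $\hat\mu^k_{B_i}\ge c+r_i$. The set $Z$ formed at $v_{i+1}$ thus satisfies $F(Y)\subseteq Z\subseteq Y$. Hence $F(Z)=F(Y)$ and the test passes at $v_{i+1}$, which is a contradiction.
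\end{proof}

Call a block $B$ \emph{calm} if $\|\mu_s-\mu_t\|_\infty\le\epsilon_B/2$ for all $s,t\in B$, and \emph{rough} otherwise. Sub-blocks of calm blocks are calm. The next lemma shows that, even in a rough block, a live run behaves as if it were estimating one deterministic vector. The construction is in the spirit of Lepski's method~\cite{Lepski}.

\begin{lemma}\label{lem:anchor}
Every block $B$ has an \emph{anchor} $u_B\in[-1,1]^K$, depending only on the environment, such that the following holds on $\mc G_j$. If $B_i$ raises no alarm in the run $(B,j,g)$, then
\begin{equation}\label{eq:anchor}
|u_B^k-\mu^k_{B_i}|\le3\epsilon_i\quad\text{for all }k\in\mc A_i,
\end{equation}
and hence $u_B$ fits stage $i$. If $B$ is calm, the run raises no alarm, and $u_B=\mu_P$ for the maximal calm block $P\supseteq B$.
\end{lemma}

\begin{proof}
If $B$ is calm, $u_B=\mu_P$ satisfies~\eqref{eq:anchor} because $\epsilon_P\le\epsilon_i$. The difference in~\eqref{eq:alarm} is at most $\epsilon_B/2+\epsilon_i/(2G)\le\epsilon_i\le\theta_i$, so there is no alarm.

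Let $B$ be rough and of level $L$. For each arm $k$, let $i_k$ be the largest $i\le L$ such that
\[
|\mu^k_{B_i}-\mu^k_{B_{i'}}|\le3\epsilon_{i'}\quad\text{for all }i'\le i,
\]
and let $u_B^k=\mu^k_{B_{i_k}}$. Suppose that $B_i$ raises no alarm and $k\in\mc A_i$. Then $|\hat\mu^k_{B_i}-\hat\mu^k_{B_{i'}}|\le2\epsilon_{i'}$ for all $i'\le i$, so $i$ satisfies the displayed condition on $\mc G_j$. Thus $i\le i_k$, and the condition for $i_k$ gives~\eqref{eq:anchor}.
\end{proof}

By Lemmas~\ref{lem:descent} and~\ref{lem:anchor}, the vote of every live run of $B$ lies on the path of $u_B$.

\subsection{Agreement between Players}

We first show that one step of caution outweighs the difference between the data of two players.

\begin{lemma}\label{lem:interleave}
On $\mc G$, consider the runs $(B,j,g+1)$ and $(B,j',g)$, where possibly $j=j'$, and mark the quantities of the second run with primes. Then $\sigma(B)\le\sigma'(B)$. If the first run is live at $t$, then $v_{s(t)}\preceq v'_{s(t)}$.
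\end{lemma}

\begin{proof}
The two estimates of an arm on a block $I$ differ by at most $\epsilon_I/(2G)$. Also $r_i=r_i'+\epsilon_i/G$ and $\theta_i=\theta_i'-\epsilon_i/G$. We claim that if $B_0,\dots,B_{i-1}$ raise no alarm in the first run, then
\begin{equation}\label{eq:nested}
v_i\preceq v_i'\quad\text{and}\quad\mc A_i'\subseteq\mc A_i.
\end{equation}
This is clear for $i=0$. Assume it for all indices up to $i$, and assume that $B_i$ raises no alarm in the first run either. By~\eqref{eq:anchor} and the inclusions of the active sets, $u_B$ fits stages $0,\dots,i$ of both runs. So $v_{i+1}$ and $v'_{i+1}$ both lie on the path of $u_B$.

Suppose that $v:=v'_{i+1}$ is a strict ancestor of $v_{i+1}$. Since $v_i\preceq v_i'\preceq v$, the first run passes the test at $v$ in stage $i$. Let $Z$ and $Z'$ be the sets formed there by the two runs. Every $k\in F(Z)$ has $u_B^k\ge c(v)\ge a(v_i')$, so $k\in\mc A_i'$ by Lemma~\ref{lem:descent}(b). Its estimate in the second run is at least $c(v)+r_i'$. Moreover, $Z'\subseteq Z$ by~\eqref{eq:nested} and the choice of margins. Hence $F(Z)\subseteq Z'\subseteq Z$, and by~\eqref{eq:sandwich} the second run also passes the test at $v$. This contradiction shows that $v_{i+1}\preceq v'_{i+1}$. It follows that $a(v_{i+1})\le a(v'_{i+1})$, and then $\mc A'_{i+1}\subseteq\mc A_{i+1}$. This proves~\eqref{eq:nested}, and with it the claim about the votes.

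Finally, let a block $I$ of level $\ell$ raise an alarm in the second run. Both runs inspect the same blocks. Either one of $B_0,\dots,B_{\ell-1}$ has already raised an alarm in the first run, or $\mc A'_\ell\subseteq\mc A_\ell$. In the latter case, the pair $(k,i)$ that satisfies~\eqref{eq:alarm} in the second run gives a difference larger than $\theta_i'-\epsilon_i/G=\theta_i$ in the first. So $\sigma(B)\le\sigma'(B)$.
\end{proof}

Lemma~\ref{lem:interleave} compares runs on the same block, whereas different trackers go through different sequences of epochs. The alignment of the restarts bridges this gap.

\begin{lemma}\label{lem:restart}
The epoch of a tracker at time $t$ is found by the following recursion. Start with the top block $B$. While $\sigma(B)<t$, replace $B$ by the longest block that contains $t$ and begins after $\sigma(B)$. Moreover, if an epoch runs to its last slot, the next epoch has a higher level.
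\end{lemma}

\begin{proof}
A block that begins in $B$ after the first slot of $B$ is contained in $B$. So once $B$ is started, all epochs that begin in $B$ stay in $B$, and a new epoch begins immediately after the last slot of $B$.

Suppose that $B$ is started and $\sigma(B)<t$, where $t\in B$. Since $\sigma(B)$ is a multiple of $n_0$, the part of $B$ after $\sigma(B)$ is partitioned into maximal blocks. Each of them is the second half of its parent, so it is the longest block with its first slot. By the previous paragraph, these blocks are started one after another. The one containing $t$ is the next block of the recursion, and the first claim follows by induction.

An epoch of level $L<\bar L$ is the second half of its parent. Its last slot is therefore a multiple of $n_{L+1}$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:agree}
On $\mc G$, for every time $t$ and all players $j,j'$, there are at most $10D^2$ indices $g$ for which tracker $g$ of player $j$ and tracker $g$ of player $j'$ cast different votes.
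\end{lemma}

\begin{proof}
For each of the at most $D+1$ blocks $B$ containing $t$, define a score $Q_B(j,g)\in\{1,\dots,2D+1\}$ as follows. If the run $(B,j,g)$ is live at $t$, the score is $D+1$ plus the depth of $v_{s(t)}$ in the search tree. Otherwise it is $D$ minus the level of the longest block that contains $t$ and begins after $\sigma(B)$.

By Lemma~\ref{lem:interleave}, $Q_B(j,g+1)\le Q_B(j',g)$ for all $j,j'$. So for $1<g<G$, both $Q_B(j,g)$ and $Q_B(j',g)$ lie between $Q_B(j,g+1)$ and $Q_B(j,g-1)$. By telescoping,
\[
\sum_{g=2}^{G-1}|Q_B(j,g)-Q_B(j',g)|\le\sum_{g=2}^{G-1}\big(Q_B(j,g-1)-Q_B(j,g+1)\big)\le4D.
\]
Hence, apart from at most $4D(D+1)+2\le10D^2$ indices $g$, the two players have equal scores on all blocks containing $t$. For such an index, Lemma~\ref{lem:restart} shows that the two trackers are in the same epoch $B$. Their votes have the same depth and lie on the path of $u_B$, so they coincide.
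\end{proof}

We are now ready to prove the first main result.

\begin{theorem}\label{thm:collision}
In every environment that satisfies Assumption~\ref{ass}, Quorum Tracking has no collision during the whole horizon with probability at least $1-T^{-2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:accuracy}, it suffices to exclude collisions on $\mc G$. Fix a time and two players $j\ne j'$ with positions $y$ and $y'$.

\medskip\noindent\textbf{Step 1:} We show that $y$ and $y'$ are equal or adjacent. Let $y$ be the deeper one, with depth $d\ge1$; if $d=0$ there is nothing to prove. By Lemma~\ref{lem:agree}, at least $G/2+10D^2(d-1)$ votes of player $j'$ lie at or below $y$. So the parent of $y$ has a quorum for $j'$, and $y'$ is that parent, $y$ itself, or a sibling of $y$. A sibling would need more than $G/2$ further votes of $j'$, which is impossible.

\medskip\noindent\textbf{Step 2:} By Step~1 and the subdivision of the edges, the default assignment at $y'$ is $A_{y^\uparrow}$ or $A_{y^\downarrow}$. So at position $y$, the default arm of $j'$ is owned by the role of $j'$. Player $j$ only selects arms that its own role owns at $y$. Hence there is no collision if $j'$ selects its default arm, and by symmetry there is none if $j$ does. Otherwise both select their offered arms, which are distinct.
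\end{proof}

\section{Regret of Quorum Tracking}\label{sec:regret}

We bound the regret in terms of the deterministic quantity
\[
\mc C_T:=n_{\bar L}\epsilon_{\bar L}+\sum_{B\text{ rough}}|B|\,\epsilon_B .
\]
We need two more lemmas. The first says that a wide node is rarely undecided.

\begin{lemma}\label{lem:width}
For every fixed $x\in[-1,1]^K$ and $\delta>0$, we have $\expt[W(x,\delta)]\le4/T+8mD^2\delta$.
\end{lemma}

\begin{proof}
Call an arm $k$ a \emph{record} if $k\in F(\{k':x^{k'}\ge x^k\})$. The arm with the $i$-th largest coordinate is a record with probability at most $m/i$. So the expected number of records is at most $m(1+\ln K)\le2mD$.

Let $w_h=4\cdot2^{-h}$ be the width at depth $h<D$. If the node $v$ of depth $h$ on the path of $x$ is $\delta$-undecided, the arm that witnesses this is a record, and its coordinate is within $\delta$ of $c(v)\in\xi+w_{h+1}\mathbb Z$. A fixed number is within $\delta$ of this grid with probability at most $4\delta/w_h$, and the shift is independent of the order. So depth $h$ contributes at most $w_h\cdot2mD\cdot4\delta/w_h=8mD\delta$ to the expectation. The leaf has width at most $4/T$.
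\end{proof}

Next we define the error of tracker $g$ of player $j$ at time $t$. In its current epoch, let $f=f(t)$ be the largest integer $f\le\ell(t)$ such that $\mu_t$ fits stages $0,\dots,f-1$, and put
\[
e_t^{j,g}:=w(v_f)+13\epsilon_f .
\]

\begin{lemma}\label{lem:instant}
On $\mc G$, for every $t$,
\[
\sum_{i=1}^m\mu_t^{(i)}-\sum_{j=1}^m\mu_t^{\varphi_t^j}\le3\sum_{j=1}^m\max_ge_t^{j,g}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\mu_t^{(m)}$ and let $z$ be the leaf on the path of $\mu_t$. By~\eqref{eq:path}, the total mean of $\mc S(z)$ is within $m\,w(z)$ of the optimum, and $w(z)\le e_t^{j,g}$ for all $j,g$. Fix a player with role $q$ and position $y$. Put $e=\max_ge_t^{j,g}$ and $k^*=A_z(q)$. Since the roles are distinct, it suffices to show that the player's arm has mean at least $\mu_t^{k^*}-2e$.

For each tracker, Lemma~\ref{lem:descent} shows that its node $v_f$ lies on the path of $\mu_t$ and that
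\begin{equation}\label{eq:active}
\mu_t^k\ge a(v_f)-13\epsilon_f\ge\lambda-e\quad\text{for all }k\in\mc A_f.
\end{equation}
Let $v$ be the shallowest of these $G$ nodes. All votes lie at or below $v$, so $v$ has a quorum. Choose a tracker whose vote lies at or below $y$, and let $B$ be its epoch. Then $v\preceq y^\uparrow\preceq y^\downarrow$, and these nodes lie on the path of $u_B$.

Suppose first that $k^*\in\mc H(v)$. Below $v$, the arm $k^*$ stays settled along the paths of $\mu_t$ and $u_B$, so it has the role $q$ throughout both. Thus $q$ holds $k^*$ at $y^\uparrow$ and $y^\downarrow$, and $k^*\in\mc H(y^\uparrow)$. The role $q$ then owns no other arm at $y$, and the player selects $k^*$.

Otherwise $\mu_t^{k^*}<b(v)\le\lambda+e$, and we show that the selected arm has mean at least $\lambda-e$. A requested arm lies in the set $\mc A_{\ell(t)}\subseteq\mc A_f$ of some tracker, so~\eqref{eq:active} applies. The default arm $k$ lies in $\mc S(o)$ for some $o\in\{y^\uparrow,y^\downarrow\}$. Compare $o$ with the node $v_f$ of the chosen tracker, which is also on the path of $u_B$. If $o\preceq v_f$, then $o$ is on the path of $\mu_t$, and $\mu_t^k\ge a(o)\ge a(v)\ge\lambda-e$. If $v_f\preceq o$, then $u_B^k\ge a(o)\ge a(v_f)$. Lemma~\ref{lem:descent}(b) applied to $u_B$ gives $k\in\mc A_f$, and~\eqref{eq:active} applies again.
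\end{proof}

It remains to sum the errors. This needs care because restarts depend on the shift: a tracker may tend to restart exactly when some mean is close to a threshold. We therefore apply Lemma~\ref{lem:width} only to a deterministic family of anchors.

\begin{theorem}\label{thm:regret}
In every environment that satisfies Assumption~\ref{ass}, the regret of Quorum Tracking satisfies
\[
R_T\le Cm^2(\ln T)^{11}\min\Big\{(mKN_T)^\alpha T^{1-\alpha},\ (mK)^\alpha T^{1-\alpha}+(mKV_T)^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}\Big\}.
\]
In particular, for $p=2$,
\[
R_T\le C(\ln T)^{11}\min\Big\{m^{\frac52}\sqrt{KN_TT},\ m^{\frac52}\sqrt{KT}+m^{\frac73}(KV_T)^{\frac13}T^{\frac23}\Big\}.
\]
\end{theorem}

\begin{proof}
Note that $n_0^\alpha\le C(mK)^\alpha D^4$. If $T\le n_0$, then $R_T\le2mT\le2mn_0^\alpha T^{1-\alpha}$ and we are done. For $T>n_0$, the proof has five steps. In the first four, we fix a player $j$ and a tracker $g$, write $e_t=e_t^{j,g}$, and work on $\mc G_j$.

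\medskip\noindent\textbf{Step 1:} We express the error through the anchor. For $i\le\bar L$, let
\[
\psi_i(x):=13+\frac{W(x,13\epsilon_i)}{\epsilon_i},\qquad\Gamma(x):=\sum_{i=0}^{\bar L}\psi_i(x).
\]
These depend only on $x$, the order and the shift. Since $\epsilon_i\ge1/T$, Lemma~\ref{lem:width} gives, for deterministic $x$,
\begin{equation}\label{eq:psi}
\expt[\psi_i(x)]\le CmD^2,\qquad\expt[\Gamma(x)]\le CmD^3.
\end{equation}
If $B$ is the epoch at time $t$, then $u_B$ fits all completed stages, so Lemma~\ref{lem:descent}(d) yields
\begin{equation}\label{eq:error}
e_t\le\psi_{f(t)}(u_B)\,\epsilon_{f(t)}.
\end{equation}
Call $t$ \emph{exceptional} if $f(t)<\ell(t)$ and the block of level $f(t)$ containing $t$ is rough. Call it \emph{ordinary} otherwise.

\medskip\noindent\textbf{Step 2:} We bound the contribution of the exceptional slots. By~\eqref{eq:error},
\[
\sum_{t\text{ exceptional}}e_t\le\sum_{i=0}^{\bar L}\ \sum_{I\text{ rough of level }i}\ \sum_{B\supsetneq I}|I|\,\epsilon_I\,\psi_i(u_B).
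\]
The index sets are deterministic, and each $I$ has at most $D$ ancestors. By~\eqref{eq:psi}, the right side has expectation at most $CmD^3\mc C_T$.

\medskip\noindent\textbf{Step 3:} We count the ordinary slots of one epoch. Fix a block $B$ of level $L$. Condition on the estimates of player $j$, the order, the shift, and all coins except those of $B$. This determines $\mc G_j$ and the sets $\mc A_i$ of the run $(B,j,g)$. By Lemma~\ref{lem:restart}, it also determines whether $B$ is started. By Lemma~\ref{lem:accuracy}, the coins of $B$ keep their original joint law. Suppose that $B$ is started, and consider its live ordinary slots with $f(t)=i<L$. They are of two kinds.

If $\ell(t)=i$, then $t$ lies in an inspected block of level $i$. The expected number of such slots is at most $n_i+n_L\epsilon_L/\epsilon_i\le2n_L\epsilon_L/\epsilon_i$.

If $\ell(t)>i$, then $\mu_t$ does not fit stage $i$, and the block of level $i$ containing $t$ is calm. Call a calm block $I\subset B$ of level $i$ \emph{revealing} if $\mu_t$ fails to fit stage $i$ for some $t\in I$. The revealing blocks are determined by the conditioning. For each of them, some $k\in\mc A_i$ satisfies
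\[
|\hat\mu_I^k-\hat\mu^k_{B_i}|>4\epsilon_i-\frac{\epsilon_i}2-\frac{\epsilon_i}{4G}>\theta_i.
\]
So the epoch is no longer live after the first revealing block whose coin shows heads. Each coin does so with probability $\epsilon_L/\epsilon_i$. The expected number of slots of the second kind is therefore at most $n_i\epsilon_i/\epsilon_L$. This is at most $n_L\epsilon_L/\epsilon_i$, because $n_i\epsilon_i^2=n_02^{(1-2\alpha)i}$ is nondecreasing in $i$.

There are at most $n_L$ slots with $f(t)=L$. Thus, for every $i\le L$, the expected number of ordinary slots of this epoch with $f(t)=i$ is at most $3|B|\epsilon_B/\epsilon_i$. By~\eqref{eq:error}, the conditional expectation of the total error in the ordinary slots of the epoch is at most $3\Gamma(u_B)|B|\epsilon_B$.

\medskip\noindent\textbf{Step 4:} We sum over the epochs. Let $P$ be a maximal calm block. The epochs contained in $P$ are consecutive and raise no alarm, so their levels are distinct by Lemma~\ref{lem:restart}. They all have the anchor $\mu_P$. Since $n_{\ell+1}\epsilon_{\ell+1}\ge\sqrt2\,n_\ell\epsilon_\ell$, we obtain
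\[
\sum_{B\text{ started}}\Gamma(u_B)|B|\epsilon_B\le\sum_{B\text{ rough}}\Gamma(u_B)|B|\epsilon_B+4\sum_{P\text{ maximal calm}}\Gamma(\mu_P)|P|\epsilon_P.
\]
Both index sets on the right are deterministic. A maximal calm block is the top block or a half of a rough block, so $\sum_P|P|\epsilon_P\le2\mc C_T$. Combining~\eqref{eq:psi} with Steps~2 and~3 gives
\begin{equation}\label{eq:tracker}
\expt\Big[\indicator\{\mc G_j\}\sum_te_t^{j,g}\Big]\le CmD^3\,\mc C_T.
\end{equation}

\medskip\noindent\textbf{Step 5:} On $\mc G$ there is no collision and Lemma~\ref{lem:instant} applies. The complement of $\mc G$ contributes at most $2mT\cdot T^{-2}\le2$ to the regret. Bounding the maximum over $g$ by the sum and using~\eqref{eq:tracker}, we get
\begin{equation}\label{eq:general}
R_T\le3mG\cdot CmD^3\,\mc C_T+2\le C'm^2D^6\,\mc C_T.
\end{equation}
It remains to bound $\mc C_T$. Recall that $\epsilon_\ell=(n_0/n_\ell)^\alpha$, so the first term of $\mc C_T$ is at most $2n_0^\alpha T^{1-\alpha}$. The number of rough blocks of level $\ell$ is at most $\min\{2T/n_\ell,\ N_T,\ 2V_T/\epsilon_\ell\}$. A minimum is at most any weighted geometric mean. Hence the contribution of level $\ell$ to $\mc C_T$ is at most
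\[
N_T^\alpha(2T/n_\ell)^{1-\alpha}\,n_\ell\epsilon_\ell\le2(n_0N_T)^\alpha T^{1-\alpha},\]
and also at most
\[
2\min\{V_Tn_\ell,\ T\epsilon_\ell\}\le2(V_Tn_\ell)^{\frac\alpha{1+\alpha}}(T\epsilon_\ell)^{\frac1{1+\alpha}}=2(n_0V_T)^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}.
\]
Summing over the at most $D+1$ levels and substituting $n_0^\alpha\le C(mK)^\alpha D^4$ into~\eqref{eq:general} proves the theorem.
\end{proof}

By Lemma~\ref{lem:lower}, each of the two bounds in Theorem~\ref{thm:regret} is within a factor polynomial in $m$ and $\ln T$ of the corresponding minimax regret. This is so even if the competing policy is centralized and knows $V_T$ or $N_T$.

\begin{remark}
Inequality~\eqref{eq:general} gives further rates for the same policy. For example, let $p=2$ and $\|\mu_s-\mu_t\|_\infty\le(|s-t|/T)^\beta$ for an unknown $\beta\in(0,1]$. Level $\ell$ then contains a rough block only if $\epsilon_\ell^{1+2\beta}<2(n_0/T)^\beta$, and it contributes at most $2T\epsilon_\ell$ to $\mc C_T$. For fixed $m$, the regret is $\tilde{\mc O}\big(K^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\big)$.
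\end{remark}

\begin{remark}
The search tree is never built, since only the paths to the current votes are needed. The saturation limit is fixed within each level, so every estimate is a running sum. Apart from access to the seed, a player stores $\mc O(K\log^4T)$ numbers and no reward history.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that players who share only a random seed can track the best arms of a nonstationary, heavy-tailed environment without colliding and without knowing how much it changes. For a fixed number of players, the regret matches the centralized minimax rate up to logarithmic factors, for all variation budgets and numbers of segments at once. The players do not need to agree on when to restart. Aligned restarts make most of their trackers agree at each time, and a depth-dependent quorum keeps their assignments compatible.

Some questions remain. We do not claim that the dependence on $m$ is optimal, and the exact price of the lack of communication for large teams is not determined here. The constants and logarithmic factors were chosen to keep the proofs short and are too large for practical horizons. The policy also relies on a common clock and on a known number of players, and it would be useful to allow players to arrive and leave.

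\begin{thebibliography}{99}
\bibitem{GM} A. Garivier and E. Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Algorithmic Learning Theory}, 2011.
\bibitem{BGZ} O. Besbes, Y. Gur, and A. Zeevi, ``Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards,'' arXiv:1405.3316, 2014.
\bibitem{WS} L. Wei and V. Srivastava, ``Nonstationary stochastic multiarmed bandits: UCB policies and minimax regret,'' arXiv:2101.08980, 2021.
\bibitem{AGO} P. Auer, P. Gajane, and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{Conf. on Learning Theory}, 2019.
\bibitem{CLLW} Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, ``A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free,'' in \emph{Conf. on Learning Theory}, 2019.
\bibitem{WL} C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Conf. on Learning Theory}, 2021.
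\bibitem{SK} J. Suk and S. Kpotufe, ``Tracking most significant arm switches in bandits,'' in \emph{Conf. on Learning Theory}, 2022.
\bibitem{AGL} Y. Abbasi-Yadkori, A. Gy\"orgy, and N. Lazi\'c, ``A new look at dynamic regret for non-stationary stochastic bandits,'' arXiv:2201.06532, 2022.
\bibitem{Zhang} M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{AMTS} A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, ``Distributed algorithms for learning and cognitive medium access with logarithmic regret,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~29, no.~4, pp.~731--745, 2011.
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' arXiv:2211.16275, 2022.
\bibitem{ALK} P. Alatur, K. Y. Levy, and A. Krause, ``Multi-player bandits: The adversarial case,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
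\bibitem{BLPS} S. Bubeck, Y. Li, Y. Peres, and M. Sellke, ``Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without,'' in \emph{Conf. on Learning Theory}, 2020.
\bibitem{Gan} C. Gan, ``Square-root regret for adversarial multiplayer bandits without collision information or shared randomness,'' arXiv:2610.05688, 2026.
\bibitem{WS18} L. Wei and V. Srivastava, ``On distributed multi-player multiarmed bandit problems in abruptly changing environment,'' in \emph{IEEE Conf. on Decision and Control}, 2018.
\bibitem{BB} S. Bubeck and T. Budzinski, ``Coordination without communication: Optimal regret in two players multi-armed bandits,'' arXiv:2002.07596, 2020.
\bibitem{BBS} S. Bubeck, T. Budzinski, and M. Sellke, ``Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions,'' arXiv:2011.03896, 2020.
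\bibitem{LS} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' in \emph{Conf. on Learning Theory}, 2022.
\bibitem{Arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, no.~5, 1998.
\bibitem{Broder} A. Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{DGS} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Int. Conf. on Machine Learning}, 2015.
\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, ``Reproducibility in learning,'' in \emph{ACM Symp. on Theory of Computing}, 2022.
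\bibitem{Lepski} O. V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, no.~3, 1991.
\end{thebibliography}

\end{document}
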